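# Sharp limits to cooperation in public goods games on networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The critical synergy factor of a public goods game (PGG) can be computed on any given network. We ask how far it can be lowered by choosing the network, and answer this for connected unweighted networks with averaged payoffs under weak selection. Under pairwise comparison, every network obeys the regular-graph formula, with an effective population size and an effective group size that lies between the smallest and the largest group. The threshold therefore exceeds the size of the smallest group, so no network favors cooperation when every group is a social dilemma. The infimum of the threshold over all networks is exactly 2 under pairwise comparison and exactly 4/3 under death-birth updating. A single index measures the distance to both limits up to constant factors, so the two rules have the same asymptotically optimal networks. With $M$ edges, the best thresholds exceed the limits by $\Theta(M^{-1/2})$, and chains of stars attain this order.

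## Introduction

Population structure can favor cooperation by letting cooperators benefit one another. In a PGG with $G$ players and synergy factor $r$, each unit contributed returns $r/G$ to the contributor, so the game is a social dilemma for $1<r<G$. On a network, every individual organizes a group with its neighbors [1]. The network is then judged by the critical factor $r^\star$ above which selection favors cooperation.

For pairwise games, weak-selection thresholds on arbitrary networks are given by the coalescence times of random walks [2, 3]. Some structural consequences are known. On isothermal weighted graphs, the threshold is governed by an effective degree, which is a weighted harmonic mean [4]. Joining stars can greatly lower it [5]. Exact infima over edge weights have been found for small graphs under birth-death updating [6].

For PGGs, Su et al. obtained the thresholds on regular graphs [7], and Wang and Su obtained them on every network [8]. The latter found that heterogeneity can help considerably. For stars with mutually connected hubs, $r^\star$ tends to 2 under pairwise comparison (PC) and to 4/3 under death-birth (DB), compared with 3 and 9/5 on a long cycle. They also ranked all networks with eight nodes, and the winner depended on the update rule. These findings leave open whether some larger network does better, and whether each rule needs its own design.

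Here, we prove that with averaged payoffs the values 2 and 4/3 cannot be beaten. Under PC, this follows from a stronger fact: the threshold of a network always exceeds the size of its smallest group. We then characterize the sequences of networks that approach the two limits and find the best possible rate of approach.

## Results

### Model and critical synergy factors

A network is a connected, simple, unweighted graph with $N\ge3$ nodes and $M$ edges. Node $i$ has neighbor set $\mathcal N_i$ and degree $k_i$. It organizes the group $\mathcal G_i=\{i\}\cup\mathcal N_i$ of size $G_i=k_i+1$. A cooperator pays the same cost in each of its groups, and payoffs are averaged over those groups. Under PC, a random individual imitates a random neighbor with the Fermi probability. Under DB, it copies a neighbor chosen in proportion to fitness.

Put $u_i=1/G_i$. Let $P_{ij}=1/k_i$ for $j\in\mathcal N_i$ and $Q_{ij}=u_i$ for $j\in\mathcal G_i$, with all other entries zero. The coalescence times $\tau_{ij}=\tau_{ji}$ solve

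$$\tau_{ii}=0,\qquad \tau_{ij}=1+\tfrac12(P\tau)_{ij}+\tfrac12(P\tau)_{ji}\quad(i\ne j),\tag{1}$$

and $\tau_i=1+(P\tau)_{ii}$ is the remeeting time at $i$. Define

$$\tau^{(h)}=\sum_{i,j}k_i(P^h)_{ij}\tau_{ij},\qquad \Upsilon^{(h)}=\sum_{i,j,m}k_i(P^h)_{ij}(Q^2)_{im}(\tau_{jm}-\tau_{im}).$$

We use the following result of Ref. [8]. The first-order effect of selection on the fixation probability of one uniformly placed cooperator has the sign of $r\Upsilon^{(h)}-\tau^{(h)}$, with $h=1$ for PC and $h=2$ for DB. Thus $r^\star=\tau^{(h)}/\Upsilon^{(h)}$. We set $r^\star=\infty$ if $\Upsilon^{(h)}\le0$.

### An effective group size for every network

On regular graphs, $r^\star_{\rm PC}=(N-1)G/(N-G)$ [7, 8]. This formula extends to all networks.

**Theorem 1.** *Every network has explicit weights $w_i\ge0$, given in Eq. (8), such that*

$$\frac{\Upsilon^{(1)}}{\tau^{(1)}}=\frac{\bar N-\bar G}{(\bar N-1)\bar G},\qquad \bar G=\frac{\sum_iw_i}{\sum_iw_i/G_i},\qquad \bar N=\frac{\sum_ik_i\tau_i}{2M}\ge\frac{2M}{k_{\max}}.$$

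*Hence $G_{\min}\le\bar G\le G_{\max}$ and $r^\star_{\rm PC}>G_{\min}$. For each integer $g\ge2$, the infimum of $r^\star_{\rm PC}$ over networks with $G_{\min}=g$ equals $g$.*

The theorem also gives $r^\star_{\rm PC}\le(1+o(1))G_{\max}$ whenever $k_{\max}^2=o(M)$.

### The limit under death-birth updating

DB updating can favor cooperation when every group is a dilemma, but only down to a fixed limit.

**Theorem 2.** *On every network, $r^\star_{\rm DB}>4/3$ and $r^\star_{\rm DB}\ge G_{\min}/2$. The infimum of $r^\star_{\rm DB}$ over all networks is $4/3$.*

### Optimal networks

Call a node a *leaf* if it has degree one and a *hub* otherwise. Let $e_i$ be the number of hubs adjacent to hub $i$, and define

$$\eta=\frac{M+\Sigma_0}{\Sigma},\qquad \Sigma=\sum_ik_i\tau_i,\qquad \Sigma_0=\sum_{\text{hubs }i}e_i\tau_i .$$

The part $M/\Sigma=1/(2\bar N)$ measures finite size. The part $\Sigma_0/\Sigma$ is the share of edges that join two hubs, weighted by remeeting times.

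**Theorem 3.** *On every network, both*

$$\frac12-\frac{\Upsilon^{(1)}}{\tau^{(1)}}\qquad\text{and}\qquad\frac34-\frac{\Upsilon^{(2)}}{\tau^{(2)}}$$

*lie between $\eta/2000$ and $18\eta$. Along any sequence of networks, the conditions $r^\star_{\rm PC}\to2$, $r^\star_{\rm DB}\to4/3$ and $\eta\to0$ are therefore equivalent. Over networks with $M$ edges, as $M\to\infty$,*

$$\min r^\star_{\rm PC}=2+\Theta(M^{-1/2}),\qquad \min r^\star_{\rm DB}=\tfrac43+\Theta(M^{-1/2}).$$

*A path of $\lceil\sqrt M\rceil$ hubs with evenly distributed leaves attains both orders.*

## Discussion

Wang and Su attribute the success of PGGs to the return a cooperator receives on its own contribution, acting together with the separation of groups [8]. Theorem 1 shows that under PC this return must exceed the cost in at least one group. Degree heterogeneity changes how group sizes are weighted, and it can put almost all the weight on the two-player groups of the leaves. It cannot push the threshold below the smallest group size.

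The joint stars of Ref. [8] are optimal in the limit. Their hubs form a clique, however, and this keeps their thresholds at least a constant times $M^{-1/3}$ above the limits (Methods). Sparse connections between hubs do better. Although the best small networks depend on the update rule, PC and DB agree asymptotically.

All results concern first order in the selection strength, and the constants in Theorem 3 are not optimized. Averaging matters: with accumulated payoffs, the DB threshold can approach 1 [8]. We have not determined the limits for birth-death updating or for PC with accumulated payoffs.

## Methods

### Splitting the coalescence equations

We use two known facts. First, $\sum_ik_i^2\tau_i=4M^2$ [2], so $\Sigma\ge4M^2/k_{\max}$. Second, $\tau_{ij}$ is a fixed multiple of the probability that $i$ and $j$ have different strategies in the neutral rare-mutation conditional distribution [3, 8]. Hence $\tau$ satisfies the triangle inequality.

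Write $\bar\tau=P\tau$, and set

$$\Omega_{ij}=1+\bar\tau_{ij}-\tau_{ij}\quad(i\neq j),\qquad\Omega_{ii}=0 .$$

Equation (1) says that $\Omega$ is antisymmetric. The matrix $R=(P-I)\tau$ has entries $R_{ij}=\tau_i\mathbf 1_{i=j}+\Omega_{ij}-1$.

Let $K=\operatorname{diag}(k_i)$ and $\Gamma=K+I$. The matrices $KP$, $\Gamma Q^2$ and $\Gamma Q^3$ are symmetric. Since $(P^2-I)\tau=(I+P)R$, the quantities $\Upsilon^{(1)}$ and $\Upsilon^{(2)}$ are the entrywise inner products of $R$ with

$$KQ^2=\Gamma Q^2-Q^2\qquad\text{and}\qquad(K+KP)Q^2=\Gamma Q^2+\Gamma Q^3-2Q^2 .$$

Symmetric matrices are orthogonal to $\Omega$. Therefore, with

$$Z=-\sum_{i,m}(Q^2)_{im}\Omega_{im}=\sum_lu_l\sum_{\{i,m\}\subset\mathcal G_l}(u_m-u_i)\Omega_{im},\tag{2}$$

we obtain

$$\Upsilon^{(1)}=\sum_ik_i(Q^2)_{ii}\tau_i+Z-2M,\tag{3}$$

$$\Upsilon^{(2)}=\sum_i\Big[k_i(Q^2)_{ii}+\sum_{l\in\mathcal N_i}(Q^2)_{li}\Big]\tau_i+2Z-4M.\tag{4}$$

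The same calculation with $I$ in place of $Q^2$ gives $\tau^{(h)}=\Sigma-2hM$ for $h=1,2$.

### The effective group size

**Lemma 1.** *If $i\in\mathcal G_l$, then $\sum_{m\in\mathcal G_l}\Omega_{im}\le k_l\tau_l$.*

*Proof.* Since $\bar\tau_{mi}\ge0$, we have $\Omega_{im}\le\tau_{im}$. This settles $i=l$.

For $i\ne l$, put $k=k_l$, $d=\tau_{il}$, $\omega=\Omega_{il}$ and $J=\mathcal N_l\setminus\{i\}$. Let $A,B,T,U$ be the sums over $m\in J$ of $\Omega_{im},\Omega_{lm},\tau_{lm},\tau_{im}$, respectively. We must show that $A+\omega\le T+d+k$. We know that

$$A\le U=k\bar\tau_{li}=k(d-\omega-1).\tag{5}$$

Summing $\bar\tau_{im}\le\bar\tau_{il}+\tau_{lm}$ over $J$ gives $A+U\le(k-1)(d+\omega)+T$. Thus $A+\omega\le T-d+k+2k\omega$, which suffices if $\omega\le0$.

If $\omega>0$ and $T\ge(k-1)d$, Eq. (5) gives $A+\omega\le kd\le T+d$.

It remains to treat $\omega>0$ and $T<(k-1)d$, so $k\ge2$. Summing $\tau_{il}\le\bar\tau_{mi}+\bar\tau_{ml}$ over $J$ gives

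$$A+B\le U+T-(k-1)d.\tag{6}$$

For distinct $m,m'\in J$, add $\tau_{im'}\le\bar\tau_{mi}+\bar\tau_{mm'}$ to the same inequality with $m,m'$ exchanged. This yields $\Omega_{im}+\Omega_{im'}\le2\tau_{mm'}$. Hence

$$(k-2)A\le\sum_{m,m'\in J}\tau_{mm'}=k\sum_{m\in J}\bar\tau_{lm}-U\le k(B+T)-U.\tag{7}$$

Eliminating $B$ between Eqs. (6) and (7) and using Eq. (5) gives $A\le kT/(k-1)-k\omega/2$. Therefore $A+\omega\le kT/(k-1)<T+d$. ∎

By Lemma 1, the weights

$$w_i=\sum_{l\in\mathcal G_i}u_l\Big(k_l\tau_l-\sum_{m\in\mathcal G_l}\Omega_{im}\Big)\tag{8}$$

are nonnegative. Antisymmetry gives $\sum_iw_i=\Sigma$, and Eqs. (2) and (3) give $\sum_iu_iw_i=\Upsilon^{(1)}+2M$. Thus

$$\Upsilon^{(1)}=2M(\bar N/\bar G-1),\qquad\tau^{(1)}=2M(\bar N-1).$$

This proves the formula and the bound in Theorem 1. Large regular graphs show sharpness for $g\ge3$, and Theorem 3 shows it for $g=2$.

For DB, the inequality $2u_lu_m\le u_l^2+u_m^2$ gives

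$$\sum_{l\in\mathcal G_i}(Q^2)_{li}=\sum_{l\in\mathcal G_i}\sum_{m\in\mathcal G_i\cap\mathcal G_l}u_lu_m\le\sum_{l\in\mathcal G_i}u_l=G_i(Q^2)_{ii}.$$

So $\Upsilon^{(2)}\le2\Upsilon^{(1)}\le2\tau^{(2)}/\bar G$, where the last step uses $\bar G\ge2$. Hence $r^\star_{\rm DB}\ge G_{\min}/2$. The rest of Theorem 2 follows from Theorem 3.

### Distance to the limits

Let $D_1=\frac12\tau^{(1)}-\Upsilon^{(1)}$ and $D_2=\frac34\tau^{(2)}-\Upsilon^{(2)}$. Supplementary Notes 1–3 prove that

$$(M+\Sigma_0)/2000\le D_h\le2(M+\Sigma_0).\tag{9}$$

Since $\tau_{ij}\ge1$ for $i\neq j$, we have $\tau^{(2)}\ge\sum_l(k_l-1)\ge M/2$. Thus $\Sigma/9\le\tau^{(h)}\le\Sigma$, and the first claim of Theorem 3 follows.

For the rate, note that

$$\eta\le\frac{k_{\max}}{4M}+\max_{\rm hubs}\frac{e_i}{k_i},$$

which is $O(M^{-1/2})$ for the stated path of hubs.

Conversely, a single star has $r^\star\ge4$ under both rules [8]. In any other network, every hub has $e_i\ge1$. A leaf $L$ of hub $i$ has $\tau_L\le\tau_i+2$, by Lemma 2(a) below. Cauchy–Schwarz then gives

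$$\Sigma\le2\sum_{\rm hubs}k_i\tau_i+2M\le4M\sqrt{\Sigma_0}+2M\le6M\sqrt{\Sigma_0}.$$

Since $M+\Sigma_0\ge2\sqrt{M\Sigma_0}$, we get $\eta\ge1/(3\sqrt M)$. This proves Theorem 3.

For $m\geq2$ mutually adjacent hubs of equal degree $k$, we have $M\le mk\le2M$ and $\Sigma\le3\sum_{\rm hubs}k\tau_i\le12M^2/k$. Thus $\eta\ge\frac1{12m}+\frac{m(m-1)}{6M}$, which is at least a constant times $M^{-1/3}$.

# Supplementary Information

## Supplementary Note 1: Hubs and their leaves

For every node, put

$$s=1-u,\qquad v=1-2u,\qquad b=\tfrac34-u-u^2 .$$

For a hub $i$, let $\mathcal C_i$ be its set of $e_i$ neighboring hubs and $n_i=k_i-e_i$ its number of leaves. Dropping the index $i$, put

$$p=\frac nk,\qquad y=nu=sp,\qquad S=\sum_{j\in\mathcal C_i}\tau_{ij},\qquad X=1+p+\frac Sk .$$

If $L$ is a leaf of $i$, put $t=\tau_{iL}-1\geq0$ and

$$a_{im}=\Omega_{mL}=\tau_{Lm}-\tau_{im}-1\qquad(m\ne L).$$

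If $n=0$, set $t=a_{im}=0$. Then $\tau_i=X+pt$ and $\tau_L=t+2$. A node is *outside* $i$ if it is neither $i$ nor one of its leaves.

**Lemma 2.** *Let $i$ be a hub.*

(a) *$t\le sX$. Hence $\tau_i\le(1+y)X\le2X$.*

(b) *$|\Omega_{im}|\le X$ for every $m$ outside $i$.*

(c) *For $j\in\mathcal C_i$, we have $a_{ij}\le t$, $\ a_{ij}\le(X+t)/(2+p)$ and $|a_{ij}|\le X_j$.*

(d) *For $j\in\mathcal C_i$, we have $\Omega_{ij}\le X-4\tau_{ij}/(3k)$.*

*Proof.* The triangle inequality gives $-t-2\le a_{im}\le t$. Two leaves of $i$ have coalescence time $t+2$. For $n\ge1$, expanding $t=\Omega_{iL}$ therefore gives

$$2kt=(n-1)(t+2)+S+e+\sum_{j\in\mathcal C_i}a_{ij}\le(k-1)t+kX,$$

which is (a).

For $m$ outside $i$, put

$$z_m=\frac1k\sum_{j\in\mathcal C_i}(\tau_{im}-\tau_{jm})-1-p\ \in[-X,\ X-2-2p].$$

Let $\bar a_m\in[-t-2,t]$ be the mean of $a_{il}$ over $l\in\mathcal N_m$. The definitions of $\Omega_{im}$ and $\Omega_{mL}$ give

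$$\Omega_{mi}+pa_{im}=z_m,\qquad 2a_{im}=\Omega_{mi}+\bar a_m,\tag{S1}$$

where the second identity applies when $n\ge1$. It follows that

$$(2+p)\Omega_{mi}=2z_m-p\bar a_m,\tag{S2}$$

and that $(2+p)a_{im}=z_m+\bar a_m$ when $n\ge1$. With $t\le X$, these prove (b) and the second bound in (c). The third bound in (c) is (b) applied at $j$. Finally, $z_j\ge2\tau_{ij}/k-X$ for $j\in\mathcal C_i$, so Eq. (S2) gives (d). ∎

We now separate the leaves in Eq. (2). Two leaves of the same hub contribute nothing. A hub and one of its leaves share two groups. Hence

$$Z=\sum_in_i(\tfrac14-u_i^2)t_i+\frac12\sum_i\sum_{j\in\mathcal C_i}y_iv_ja_{ij}+Z_0,\tag{S3}$$

$$Z_0=\sum_lu_l\sum_{\{i,m\}\subset\mathcal C_l\cup\{l\}}(u_m-u_i)\Omega_{im}.$$

Here and below, unrestricted sums run over hubs.

Every pair in the last two terms of Eq. (S3) contains a hub $j$ that does not organize the group, and its partner is outside $j$. By Lemma 2(b), these two terms together have absolute value at most $\frac12\sum_je_jX_j\le\Sigma_0/2$.

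## Supplementary Note 2: Pairwise comparison

For every node, $k_i(\frac12-(Q^2)_{ii})=\frac12s_i\sum_{l\in\mathcal G_i}v_l$, and $v_l=0$ at leaves. Insert Eq. (S3) into Eq. (3). The terms $n(\frac14-u^2)t$ cancel, leaving

$$D_1=M+\sum_i\frac{n_iv_i}2+\sum_i\sum_{j\in\mathcal C_i}\frac{y_iv_j}2(t_i-a_{ij})+\sum_l\frac{v_l}2\sum_{i\in\mathcal C_l\cup\{l\}}s_iX_i-Z_0 .$$

The bound at the end of Note 1 gives $D_1\le\frac32M+\frac12\sum_iX_i+\Sigma_0$. Here $\sum_iX_i\le\Sigma_0$, except on a star, where $X=2\le M$. This proves the upper bound in Eq. (9).

For the lower bound, use $a_{ij}\le t_i$ and $|\Omega_{im}|\le(X_i+X_m)/2$. The coefficient of $X_i$ coming from group $l$ is then at least

$$\frac{u_l}2\Big[(k_l-1)s_i-\sum_{m\in\mathcal C_l\cup\{l\}}|u_m-u_i|\Big].$$

Hubs have $u\le1/3$. If $k_l\ge3$, the coefficient is at least $u_l(k_l-2)/6\ge1/24$. If $k_l=2$, it is nonnegative for $i=l$. For $i\ne l$, it is at least $\frac16[s_i-(\frac13-u_i)-\frac13]=\frac1{18}$. Therefore

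$$D_1\ge M+\frac1{24}\sum_ie_iX_i\ge\frac{M+\Sigma_0}{48}.$$

## Supplementary Note 3: Death-birth

### 3.1 The exact gap

The bracket in Eq. (4) equals

$$u_is_i+\sum_{l\in\mathcal N_i}\Big(u_l+u_l^2+u_l\sum_{m\in\mathcal N_i\cap\mathcal N_l}u_m\Big).$$

Using Eq. (S3) and $b_l=0$ at leaves, we find

$$\begin{aligned}D_2={}&M+\sum_i\Big[n_i(2b_i-\tfrac12)-u_is_iX_i-y_it_i+\sum_{j\in\mathcal C_i}(b_j\tau_i-y_iv_ja_{ij})\Big]\\&-\sum_{\text{hub edges }ij}2(u_i^2-u_j^2)\Omega_{ji}-\sum_lu_l\sum_{\{i,m\}\subset\mathcal C_l}\Pi_{im},\end{aligned}\tag{S4}$$

where a hub edge is one that joins two hubs, and

$$\Pi_{im}=2(u_m-u_i)\Omega_{im}+\mathbf 1_{m\in\mathcal N_i}(u_m\tau_i+u_i\tau_m).$$

Since $\frac19\le2b_i-\frac12\le1$, the bound at the end of Note 1 gives $D_2\le2M+\frac74\Sigma_0$. To finish the proof of Eq. (9), we show that

$$D_2\ge\frac M{20}+\varepsilon\sum_ie_iX_i,\qquad\varepsilon=10^{-3}.\tag{S5}$$

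Call a hub *terminal* if $e=1$. Stars and double stars (networks with exactly two hubs) are treated in Section 3.5. In all other networks, every hub has $e\geq1$ and no two terminal hubs are adjacent. We distribute the negative terms of Eq. (S4) among the hub edges and then bound each edge separately. Every nonterminal hub satisfies $y\le1-3u$.

### 3.2 Distributing the negative terms

**The terms $\Pi_{im}$.** Put $c_i=1/6$ for terminal hubs and $c_i=1/2$ for the others. We claim that $\Pi_{im}\le c_iX_i+c_mX_m$, apart from two kinds of excess. We use $|\Omega_{im}|\le\min(X_i,X_m)$. Terminal hubs lie in no triangle.

- If $i,m$ are nonadjacent and not both terminal, the claim follows from $2|u_m-u_i|\le2/3$.

- If they are adjacent and both degrees are at least 3, then $\Pi_{im}\le2\max(u_i,u_m)(X_i+X_m)$, and the claim holds.

- If they are adjacent and $k_m=2$, then $\tau_m=X_m$ and
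 $$\Pi_{im}\le\tfrac12X_m+\big[\tfrac13(1+y_i)+(\tfrac16-u_i)_+\big]X_i .$$
 The bracket exceeds $1/2$ only if $n_i\ge4$, and then by $y_i/3-u_i$. In that case, call the ordered edge $(i,m)$ *exceptional* and charge it $\Xi_{im}=(y_i/9-u_i/3)X_i$. This suffices because $u_l\le1/3$ and $m$ lies in only one triangle. Set $\Xi=0$ on all other edges.

- If both are terminal and $k_i\ge k_m$, the excess is at most $(\frac13-2u_i)_+X_i$. It vanishes for $k_i\le5$. Otherwise it is at most $\tau_{il}/66+2/3$, because $\frac13-2u_i\le k_i/66$ is equivalent to $(k_i-10)(k_i-11)\ge0$. Summing with weight $u_l$ costs at most $X_l/66$ for each terminal neighbor of $l$, plus $2/3$ for each terminal hub of degree at least 6.

**The terms $u_is_iX_i+y_it_i$.** A terminal hub assigns these to its only hub edge. For a nonterminal hub $i$, put

$$\rho_{ij}=\begin{cases}0.56&\text{if }k_j\ge3,\\0.32&\text{if }(i,j)\text{ is exceptional and }e_i\ge3,\\0.44&\text{otherwise,}\end{cases}$$

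$$d_{ij}=u^2X+y\big[\rho_{ij}(t+uX)+0.12\cdot\mathbf 1_{k_j=2}\,(\tau_{ij}/k+1)\big].$$

We claim that

$$\sum_{j\in\mathcal C_i}d_{ij}\ge eu^2X+y(t+uX)=usX+yt .$$

If $e=3$, the three edges cannot all be exceptional, since their far ends would have to pair up. Hence $\sum_j\rho_{ij}\ge1$, unless $e=2$ and both neighboring hubs have degree 2. In that case, the missing share $0.12$ is covered by $S/k+2\ge X\ge t+uX$.

**The edge totals.** On a hub edge $ij$, unprimed symbols refer to $i$ and primed symbols to $j$. Write $a=a_{ij}$, $a'=a_{ji}$ and $\Omega=\Omega_{ji}$. Since $u'(e'-1)=v'-y'$, we have shown that

$$D_2\ge M+\sum_{\substack{\text{hub edges }ij\\ \text{no terminal end}}}(H_{ij}+H_{ji})+\sum_{\text{terminal }i}E_i,\tag{S6}$$

where

$$H_{ij}=b'\tau_i-\tfrac12v'X+\tfrac12yX'-yv'a-|u^2-u'^2|\,|\Omega|-d_{ij}-\Xi_{ij},$$

$$\begin{aligned}E_i={}&b'\tau_i-\tfrac16(v'-y')X-usX-vt-vv'a-2(u^2-u'^2)\Omega\\&+b\tau_j-vy'a'-\tfrac1{66}X'-d_{ji}-\tfrac23\mathbf 1_{k\ge6}.\end{aligned}$$

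In $E_i$, we used $y=v$ for a terminal hub. Below we write $t=\xi sX$ with $0\le\xi\le1$, so that $\tau_i=(1+y\xi)X$.

### 3.3 Edges with no terminal end

We show that

$$H_{ij}\ge\varepsilon X-0.95\cdot\mathbf 1_{n\ge1,\;k'=2}.\tag{S7}$$

**Case $n=0$.** Here $H_{ij}\ge(\frac14-2\max(u,u')^2)X\ge X/36$.

**Case $n\ge1$ and $k'\ge3$.** Now $u,u'\le1/4$. By Lemma 2(c),

$$\tfrac12X'-v'a\ge-(\tfrac12-2u')a,\qquad ya\le\Big(\frac{y\xi}2+\frac y{2+y}\Big)X\le\Big(\frac{y\xi}2+\frac v3\Big)X .$$

The second estimate averages the first two bounds of Lemma 2(c). Hence

$$\frac{H_{ij}}X\ge F+y\big[\xi(\tfrac12-u'^2)-0.56(u+s\xi)\big]\ge F-(1-3u)\max(0.56u,\ 0.06+u'^2),$$

where $F=\frac1{12}+\frac u3+\frac23vu'-2\max(u,u')^2$.

If $u\ge u'$, then $F\ge\frac1{12}+\frac u3-2u^2+u'^2$. The two branches of the maximum give at least $\frac1{12}-0.227u-0.32u^2>0.006$ and $0.023+0.513u-2u^2\ge0.023$.

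If $u\le u'$, then $F\ge\frac1{12}+\frac23u'-2u'^2$. Since $0.56u(1-3u)<0.06$, the result is at least $\frac7{300}+\frac23u'-3u'^2\ge0.0025$.

**Case $n\ge1$ and $k'=2$.** We have $a\le X'$, $\tau_{ij}\le2X'$ and $\frac19-u^2\ge y/9$. For any $\lambda\in[0,\frac19]$, bound a portion $\lambda y$ of the term in $|\Omega|$ by $X'$ and the rest by $X$. This gives

$$H_{ij}\ge\Big[\frac1{36}+y(\lambda-\mu)\Big]X+y\Big(\frac16-\frac{0.24}k-\lambda\Big)X'-\Xi_{ij}-0.12,$$

where $\mu=\max(\rho_{ij}-\frac{11}{36},\ \rho_{ij}u)<0.135$. Exceptional edges have $k\ge6$.

- *Not exceptional.* Take $\lambda=1/9$ if $k\ge5$. Take $\lambda=0.08$ if $k\le4$, where $y\le0.4$. The coefficient of $X'$ is nonnegative, and that of $X$ exceeds $0.003$.

- *Exceptional, $e\ge3$.* Take $\lambda=1/9$. Since $\mu\le0.015+u/3$, the coefficient of $X$, including $\Xi_{ij}$, exceeds $0.012$.

- *Exceptional, $e=2$.* Take $\lambda=0$, and let $l$ be the third node of the triangle. Then $2X'\ge\tau_{ij}+\tau_{jl}\ge\max(\tau_{ij},\tau_{il})\ge S/2$. The term in $X'$ is therefore at least $y\gamma(X-2)$, with $\gamma=2/9$ for $k\ge7$ and $\gamma=0.19$ for $k=6$. The coefficient of $X$ is at least $\frac1{36}+y(\gamma-0.135-\frac19)+\frac u3>0.003$. The constant lost is at most $0.12+\frac49$.

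This proves Eq. (S7). A nonterminal hub of degree 2 has no leaves, so at most one of $H_{ij}$ and $H_{ji}$ loses the constant.

### 3.4 Edges with a terminal end

Let $i$ be terminal, and put $z=X-2-2p\ge-2$. We first establish

$$\Omega=z-pa\ge-2,\qquad a\le\tfrac23X,\qquad va'\le\tfrac1{10}t'+\tfrac43v,\qquad X'\ge(\tfrac12+2u')z.\tag{S8}$$

The identity is Eq. (S1). Equation (S2) and $X\ge1+p$ give $(2+p)\Omega\ge2z-pX\ge-(2+p)(1+p)$, so $\Omega\ge-2$.

Lemma 2 gives $a\le s(1+s)X/(4s-1)$. This is at most $\frac23X$ for $\frac23\le s\le1$.

The bound on $a'$ is trivial if $j$ has no leaves. Otherwise, let $L$ and $L'$ be leaves of $i$ and $j$. Equation (1) gives $\Omega_{LL'}=(a'-a)/2$. The second identity in Eq. (S1), applied at $j$, becomes $2a'=-\Omega+t'/k+p(a'-a)/2$. Thus

$$a'=\frac{2t'-k(z+\Omega)}{3k+1}.$$

The bound follows, because $2v/(3k+1)\le1/10$ is equivalent to $(3k-7)(k-3)\ge0$.

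Finally, Lemma 2(c, d) gives $(1+p)X'\ge z+4\tau_{ij}/(3k')$, and $\tau_{ij}\ge kz$. If $z>0$, this yields $X'\ge(\frac12+2u')z$ for $k\ge3$. For $k=2$, it yields the stronger bound $X'\ge(\frac23+\frac{16}9u')z$. The case $z\le0$ is trivial.

**The terms of $j$.** Insert the bound on $a'$ into $E_i$, and check the endpoints $\xi'=0$ and $\xi'=1$. The terms in $X'$ and $t'$ total at least $(\kappa+\varepsilon)X'$, where

$$\kappa=b-\tfrac1{60}-u'^2-\tfrac14y'>0 .$$

Here we used $\rho_{ji}+0.1-b\le\frac14$ and $\rho_{ji}u'\le\frac14$. We next bound the remaining nonconstant terms below by $\alpha X$. We then check that

$$\Phi=\alpha+\kappa(\tfrac12+2u')\ge\varepsilon .$$

**Case $k\ge3$.** The coefficient of $t$ is $v(b'/s-1)\le0$, so we may replace $t$ by $sX$. By Eq. (S8),

$$vv'a+2u^2\Omega\le\big(\tfrac23vv'+\tfrac{10}9u^2\big)X,\qquad 2u'^2\Omega\ge-4u'^2 .$$

The coefficient of $X$ is thus at least

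$$2sb'-s^2-\tfrac16(v'-y')-\tfrac23vv'-\tfrac{10}9u^2\ \ge\ -\tfrac13+\tfrac{11}6u-\tfrac{19}9u^2-u'+\tfrac16y'.$$

Since $u\le1/4$, we may take $\alpha=\frac5{12}-b-u'+\frac16y'$.

If $k'=2$, then $y'=0$, and $b\ge7/16$ gives $\Phi>0.007$. If $k'\ge3$, then $\Phi$ is nonincreasing in $b\le3/4$. Moreover, $y'(\frac1{24}-\frac{u'}2)\ge-\frac{u'}8$ and $u'^2(\frac12+2u')\le\frac{u'}4$. These give $\Phi\ge1/30$.

**Case $k=2$.** We have

$$b'\tau_i-vt\ge\big[\tfrac34-\tfrac43(u'+u'^2)\big]X,\qquad vv'a+2(u^2-u'^2)\Omega\le\big[\tfrac29v'+\tfrac4{27}-\tfrac43u'^2\big]X .$$

If $y'>0$, then $k'\ge3$, so the last term of $d_{ji}$ is at most $0.08y'X$. We may therefore take $\alpha=-\frac1{108}-\frac59u'+\frac1{12}y'$, and

$$\Phi\ge0.135-u'^2(\tfrac12+2u')-\tfrac1{24}(1-3u')(1+12u').$$

The subtracted terms total $7/54$ when $u'=1/3$. They total at most $\frac1{16}+\frac{25}{384}$ when $u'\le1/4$. Hence $\Phi>0.005$.

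**The constants.** Use $z\ge X-4$ and $4u'^2+\frac43vy'\le\frac43v$. The constants lost total at most

$$\tfrac43v+\tfrac{14}3b+\tfrac23\mathbf 1_{k\ge6}.$$

This is below $1.88,\ 2.71,\ 3.19,\ 3.49$ for $k=2,3,4,5$, and below $5.5$ for $k\ge6$. Consequently,

$$E_i\ge\varepsilon(X+X')-0.95k .$$

Assign this loss to the $k$ edges at $i$. Together with Eq. (S7), each edge of the network loses at most $0.95$. Equation (S6) now gives Eq. (S5).

### 3.5 Stars and double stars

On a star, $X=2$ and $t=2v$. Equation (S4) gives $D_2=2M(M-1)/(M+1)$, so Eq. (S5) holds.

On a double star, let $k\ge k'$. Adding the second identity of Eq. (S1) for the two hubs gives $a+a'\le(t+t')/2$. Insert this and $|\Omega|\le X'$ into Eq. (S4). The coefficients of $t$ and $t'$ are then nonpositive, so

$$D_2\ge M+\tfrac{k-1}9+s\,\phi(u,u')X+\big[s'\phi(u',u)-2(u'^2-u^2)\big]X',$$

where $\phi(u,u')=2u-u'-2u'^2-2uu'$.

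The coefficient of $X$ decreases in $u'$. It is therefore at least $-\chi$, where $\chi=k(5k-7)/[9(k+1)^2]$. The coefficient of $X'$ decreases in $u\le u'$, so it is at least $s'u'(1-4u')\ge-\frac2{27}\ge-\chi$.

The first two statements of Eq. (S8) hold at both hubs. Adding them gives

$$X+X'=4+2p+2p'+pa+p'a'\le4(1+p)+\tfrac23p(X+X').$$

Hence $X+X'\le12(2k-1)/(k+2)<24$. It follows that $\chi(X+X')\le k$, since $3k^3-28k^2+91k-22\ge0$ for $k\ge2$.

As $M=k+k'-1\ge3$, we conclude that

$$D_2\ge k'-1+\frac{k-1}9\ge\frac M9\ge\frac M{20}+\varepsilon(X+X').$$

This proves Eq. (S5) in all cases and completes the proof of Eq. (9). ∎
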